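# A Short Proof of Strong Convergence of the Hybrid Halpern Type Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu and Zhang proved that their hybrid Halpern type proximal point algorithm converges strongly to the zero of a maximal monotone operator nearest to a given anchor. We give a short proof. Each ball centered at that zero is eventually mapped into itself by the error-free steps. These steps are contractions, so the iterates approach every such ball. The argument needs no preliminary bound on the iterates, no recursion for their squared distances, and no division into cases. We work in a Hilbert space and assume that a zero exists, the resolvent parameters are bounded away from zero, the projection parameters lie in $[0,1]$, and the errors are summable. The anchor weights must be nonsummable and negligible relative to the resolvent weights. These assumptions follow from those of Liu and Zhang.

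**Keywords:** Proximal Point Algorithm, Halpern Iteration, Maximal Monotone Operator, Invariant Ball, Strong Convergence

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $M:\mathcal H\to2^{\mathcal H}$ is a maximal monotone operator for which the inclusion

$$0\in M(x)\tag{1}$$

has a nonempty solution set $S$. Given numbers $\lambda_k>0$, write $J_k=(I+\lambda_kM)^{-1}$.

Rockafellar [1] established weak convergence of the proximal point algorithm for (1), and Güler [2] showed that strong convergence can fail. Kamimura and Takahashi [3] and Xu [4] obtained strong convergence by adding an anchor $u\in\mathcal H$, following Halpern [5]. Yao and Noor [6] then studied the scheme

$$x^{k+1}=\alpha_ku+\gamma_kx^k+\beta_kJ_k(x^k)+e^k,\tag{2}$$

where the three weights form a convex combination and $e^k$ is an error. Wang and Cui [7] proved that (2) converges strongly to the projection $P_S(u)$ if

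$$\alpha_k\to0,\quad\sum_k\alpha_k=\infty,\quad\liminf_k\beta_k>0,\quad\liminf_k\lambda_k>0,\tag{3}$$

and either $\sum_k\|e^k\|<\infty$ or $\|e^k\|/\alpha_k\to0$.

Liu and Zhang [8] combined (2) with the half-space projection of Zhang [9]. Their method is Algorithm 3.1 below. Their main result [8, Theorem 3.2] gives strong convergence to $P_S(u)$ under (3), with summable errors, projection parameters $\rho_k\in[0,1]$, and $\limsup_k\beta_k<1$.

The proofs in [7, 8] first bound the iterates and derive a recursion for $\|x^k-P_S(u)\|^2$. They then distinguish whether this sequence eventually decreases, using real-sequence lemmas of Xu [4] and Maingé [10]. An outline of the proof of [7] is given in [11, Section 2.3], and Sipoş [12] follows a similar plan in CAT(0) spaces. Shorter presentations move the case analysis into a scalar lemma, as Saejung and Yotkaew [13] do. Barros et al. [14] use a scalar lemma about level crossings. Another known device puts the squared residual, divided by $\alpha_k$, into the coefficient sequence of Xu's lemma. All of these arguments rest on estimates along the generated sequence.

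We instead prove one fact about the maps

$$T_k(x)=\alpha_ku+\gamma_kx+\beta_kJ_k(x):\tag{4}$$

every closed ball of positive radius centered at $P_S(u)$ is invariant under $T_k$ for all large $k$. This holds when $\liminf_k\lambda_k>0$ and $\alpha_k/\beta_k\to0$. The theorem of Liu and Zhang then follows from the contraction property of $T_k$. Their assumption $\limsup_k\beta_k<1$ is not needed.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Besides the existence of weakly convergent subsequences of bounded sequences, we use three textbook facts [15].

**(F1)** The resolvent $J_k$ is single-valued on all of $\mathcal H$, fixes every point of $S$, and satisfies $(x-J_k(x))/\lambda_k\in M(J_k(x))$. It is firmly nonexpansive:

$$\|J_k(x)-J_k(y)\|^2+\|(x-J_k(x))-(y-J_k(y))\|^2\le\|x-y\|^2 .$$

**(F2)** If $q^j\in M(p^j)$, $p^j\rightharpoonup p$ and $q^j\to0$, then $p\in S$. Indeed, for $b\in M(a)$, passing to the limit in $\langle p^j-a,q^j-b\rangle\ge0$ gives $\langle p-a,-b\rangle\ge0$, and maximality gives $0\in M(p)$.

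**(F3)** The projection $P_X$ onto a nonempty closed convex set $X$, such as $S$, is nonexpansive. A point $p\in X$ equals $P_X(x)$ if and only if $\langle x-p,w-p\rangle\le0$ for all $w\in X$.

## 3. Algorithm and Convergence

We recall the algorithm, estimate its deviation from (4), and prove the invariance of balls. Convergence follows from these two lemmas.

**Algorithm 3.1** ([8]). Fix $u\in\mathcal H$, errors $e^k\in\mathcal H$, parameters $\lambda_k>0$ and $\rho_k\in[0,1]$, and weights $\alpha_k,\beta_k>0$, $\gamma_k\ge0$ with $\alpha_k+\beta_k+\gamma_k=1$.

*Step 1.* Choose $x^0\in\mathcal H$. Perform Steps 2–4 for $k=0,1,\dots$.

*Step 2.* Put $y^k=J_k(x^k+e^k)$.

*Step 3.* With $C_k=\{w\in\mathcal H:\langle x^k+e^k-y^k,w-y^k\rangle\le0\}$, put

$$t^k=P_{C_k}\big(x^k-\rho_k(x^k-y^k)\big).$$

*Step 4.* Put $x^{k+1}=\alpha_ku+\gamma_kx^k+\beta_kt^k$.

**Lemma 3.1.** *Algorithm 3.1 satisfies $\|x^{k+1}-T_k(x^k)\|\le2\|e^k\|$ for every $k$.*

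*Proof.* Let $a^k=y^k+(1-\rho_k)(x^k+e^k-y^k)$. Since $\rho_k\le1$, (F3) gives $P_{C_k}(a^k)=y^k$. The point projected in Step 3 is $a^k-(1-\rho_k)e^k$, so $\|t^k-y^k\|\le\|e^k\|$. Also $\|y^k-J_k(x^k)\|\le\|e^k\|$ by (F1). The claim follows because $x^{k+1}-T_k(x^k)=\beta_k(t^k-J_k(x^k))$. ◇

**Lemma 3.2.** *Assume $\liminf_k\lambda_k>0$ and $\alpha_k/\beta_k\to0$. Let $B$ be the closed ball with center $P_S(u)$ and radius $r>0$. Then $T_k(B)\subset B$ for all sufficiently large $k$.*

*Proof.* After a translation, we may assume $P_S(u)=0$. Suppose that for infinitely many $k$ there is $v^k\in B$ with $w^k=T_k(v^k)\notin B$. All limits below are taken along these indices.

Put $p^k=J_k(v^k)$. Since $J_k(0)=0$, (F1) gives

$$\|p^k\|^2+\|v^k-p^k\|^2\le r^2.\tag{5}$$

From $r<\|w^k\|\le\alpha_k\|u\|+\gamma_kr+\beta_k\|p^k\|$ we obtain

$$0\le r-\|p^k\|\le\frac{\alpha_k}{\beta_k}\|u\|\to0 .$$

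Hence $v^k-p^k\to0$ by (5). As $\alpha_k\to0$, we also have $w^k-p^k\to0$. Pass to a subsequence with $p^k\rightharpoonup p$. The vectors $(v^k-p^k)/\lambda_k\in M(p^k)$ tend to zero, so $p\in S$ by (F2). By (F3),

$$\langle u,w^k\rangle\to\langle u,p\rangle\le0.\tag{6}$$

On the other hand, $v^k$ and $p^k$ have smaller norm than $w^k$, so

$$\|w^k\|^2=\langle\alpha_ku+\gamma_kv^k+\beta_kp^k,w^k\rangle\le\alpha_k\langle u,w^k\rangle+(1-\alpha_k)\|w^k\|^2 .$$

Thus $\langle u,w^k\rangle\ge\|w^k\|^2>r^2$, contradicting (6). ◇

**Theorem 3.1.** *Let $\{x^k\}$ be generated by Algorithm 3.1, where*

1. $\liminf_k\lambda_k>0$ *and* $\alpha_k/\beta_k\to0$;
2. $\sum_k\alpha_k=\infty$ *and* $\sum_k\|e^k\|<\infty$.

*Then $x^k\to z=P_S(u)$.*

*Proof.* Fix $r>0$, and let $B$ be as in Lemma 3.2. Choose $m$ such that $T_k(B)\subset B$ for all $k\ge m$ and $2\sum_{k\ge m}\|e^k\|\le r$. Define $z^m=z$ and $z^{k+1}=T_k(z^k)$ for $k\ge m$. Every $z^k$ lies in $B$.

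The map $T_k$ is Lipschitz with constant $\gamma_k+\beta_k=1-\alpha_k$, so Lemma 3.1 gives

$$\|x^{k+1}-z^{k+1}\|\le(1-\alpha_k)\|x^k-z^k\|+2\|e^k\|.\tag{7}$$

Iterating (7), we find for $n>m$ that

$$\|x^n-z\|\le\|x^n-z^n\|+r\le\|x^m-z\|\prod_{k=m}^{n-1}(1-\alpha_k)+2r.\tag{8}$$

The product tends to zero because $\sum_k\alpha_k=\infty$. Therefore $\limsup_n\|x^n-z\|\le2r$, and $r$ was arbitrary. ◇

**Remark 3.1.**

(1) The conditions $\alpha_k\to0$ and $\liminf_k\beta_k>0$ imply $\alpha_k/\beta_k\to0$. Hence Theorem 3.1 contains [8, Theorem 3.2] in full. Taking $\rho_k=1$, so that $t^k=y^k$, gives [8, Theorem 3.3].

(2) Summability of the errors may be replaced by $\|e^k\|/\alpha_k\to0$. In that case choose $m$ so that $T_k(B)\subset B$ and $2\|e^k\|\le r\alpha_k$ for $k\ge m$. By (7), the numbers $d_k=\|x^k-z^k\|-r$ satisfy $d_{k+1}\le(1-\alpha_k)d_k$, which again gives (8). The proof uses the algorithm only through Lemma 3.1, whose estimate also holds for (2). It therefore reproves the theorem of Wang and Cui [7] under both error criteria.

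**Remark 3.2.** Several ingredients are standard. Comparison with an error-free sequence is the first step in [7]. The local reasoning in Lemma 3.2 is adapted from the nonmonotone case of Maingé's method [10], as used in [7, 12]: a step away from $P_S(u)$ forces a small residual, and a weak cluster point then lies in $S$. The change here is to apply this reasoning to arbitrary points of a fixed ball. Boundedness is then automatic, and an exact orbit started in the ball at a late enough index never leaves it, so there are no oscillations to analyze. We have not found this invariance argument in the literature. We claim no priority for the weaker parameter conditions.

## 4. Numerical Example

The invariant balls can be computed exactly for the example in [8]. There $\mathcal H=\mathbb R$, $M(x)=\{x\}$, $u=\frac12$, $e^k=0$ and, for $k\ge1$,

$$\lambda_k=1+\frac1{k+1},\qquad\alpha_k=\frac1{k+1},\qquad\beta_k=\frac12 .$$

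Thus $S=\{0\}$ and

$$T_k(x)=\frac1{2(k+1)}+\left(1-\frac{k^2+7k+8}{2(k+1)(2k+3)}\right)x .$$

The coefficient of $x$ lies in $(0,1)$. Hence $T_k$ maps $[-r,r]$ into itself exactly when

$$r\ge\frac{2k+3}{k^2+7k+8}.$$

The right side tends to zero, as Lemma 3.2 requires. Table 1 lists some thresholds.

**Table 1.** First index from which $[-r,r]$ is invariant.

| $r$ | $0.1$ | $0.01$ | $0.001$ |
|---|---|---|---|
| $k$ | $15$ | $195$ | $1995$ |

Since $e^k=0$, Lemma 3.1 shows that the iterates do not depend on $\rho_k\in[0,1]$. The different values reported for $\rho_k=1$ and $\rho_k=\frac12$ in [8, Table 1] therefore cannot both come from the algorithm as stated. This does not affect the convergence theorem.

## 5. Conclusions

Under the assumptions of Theorem 3.1, strong convergence comes from two facts: the algorithm is a summable perturbation of the contractions $T_k$, and these contractions eventually preserve every ball around $P_S(u)$. The proof uses weak compactness once. Its only step involving real sequences is the iteration of the linear inequality (7).

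## References

[1] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, 14 (1976), 877–898.

[2] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, 29 (1991), 403–419.

[3] S. Kamimura, W. Takahashi, Approximating solutions of maximal monotone operators in Hilbert spaces, *J. Approx. Theory*, 106 (2000), 226–240.

[4] H. K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.*, 66 (2002), 240–256.

[5] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, 73 (1967), 957–961.

[6] Y. Yao, M. A. Noor, On convergence criteria of generalized proximal point algorithms, *J. Comput. Appl. Math.*, 217 (2008), 46–55.

[7] F. Wang, H. Cui, On the contraction-proximal point algorithms with multi-parameters, *J. Global Optim.*, 54 (2012), 485–491.

[8] L. Liu, Q. B. Zhang, Strong convergence of the hybrid Halpern type proximal point algorithm, *Appl. Comput. Math.*, 9 (6) (2020), 187–194.

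[9] Q. B. Zhang, A modified proximal point algorithm with errors for approximating solution of the general variational inclusion, *Oper. Res. Lett.*, 40 (2012), 564–567.

[10] P. E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, 16 (2008), 899–912.

[11] B. Dinis, P. Pinto, Quantitative results on the multi-parameters proximal point algorithm, *J. Convex Anal.*, 28 (2021), 729–750; arXiv:1912.10175.

[12] A. Sipoş, Abstract strongly convergent variants of the proximal point algorithm, arXiv:2108.13994.

[13] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.*, 75 (2012), 742–750.

[14] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).

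[15] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
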